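# A Cube-Root Law for the Number of Filters in Deep Random CNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many filters does a random convolutional neural network (CNN) need in order to act on angles as its infinite-width limit does? For one layer, Nachum, Hązła, Gastpar and Khina proved a bound that depends on the size of the images and on their heaviest patches. We determine the answer for deep ReLU CNNs. At depth $L$, order $L^{1/3}\epsilon^{-2}\log(1/\delta)$ filters per layer suffice for the cosine similarity of two outputs to be within $\epsilon$ of its infinite-width value with probability $1-\delta$. This holds for arbitrary inputs, image sizes and filter sizes. For filters of size at least $2\times2$ and large $L$, we prove a matching lower bound. Thus, with $N$ filters, angles remain predictable up to depth of order $N^3$, although norms are predictable only up to depth of order $N$.

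## 1 Introduction

A Gaussian linear map with order $\epsilon^{-2}\log(1/\delta)$ rows changes the cosine similarity of two vectors by at most $\epsilon$, with probability $1-\delta$ (Johnson and Lindenstrauss, 1984). Neither the vectors nor their dimension enter this bound.

Nachum et al. (2022) developed a counterpart for a convolutional layer. They computed a deterministic prediction for the output similarity and proved concentration around it (their Theorem 2 and Corollary 1). For the ReLU, $n\times n$ images and $r\times r$ filters, they require

$$N\gtrsim \Lambda^2\epsilon^{-2}\log(n/\delta)\tag{1}$$

filters. Here $\Lambda\in[1,n^2/r^2]$ bounds the ratio of the largest squared patch norm of an input to its average squared patch norm.

When layers are stacked, each adds a random error that all later layers inherit. This leads to the following question.

*How fast must the number of filters grow with the depth for the output geometry to stay predictable?*

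Norms suggest linear growth, since even the norm of a constant image is multiplied by $L$ independent factors with variance of order $1/N$. For angles, the answer is much smaller.

### 1.1 Our Contribution

Theorem 1 shows that at every depth $L$ it suffices to take

$$N\gtrsim L^{1/3}\epsilon^{-2}\log(1/\delta),\tag{2}$$

with an absolute constant. Inner products concentrate too, after division by one random scale that is common to all inputs. For $L=1$, this removes $\Lambda$ and $n$ from (1). The main work lies in the dependence on $L$.

Theorem 2 shows that (2) is optimal jointly in $L$, $\epsilon$ and $\delta$. The hard pair consists of a constant image and the same image with a slowly fading stripe added.

### 1.2 Related Work

The infinite-width ReLU kernel is due to Cho and Saul (2009). Its convolutional recursion appears in Xiao et al. (2018) and Arora et al. (2019), among others. Bassetti et al. (2026) prove large deviation principles for CNNs as the number of channels grows at fixed depth.

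The closest bound at general depth is Theorem 3 of Daniely et al. (2016). It uses order $L^2\epsilon^{-2}\log(|\mathcal S|/\delta)$ channels, where $|\mathcal S|$ counts the nodes of the architecture. It assumes unit-norm pixels and $\epsilon\lesssim1/L$, and the authors note that it extends to shared weights. For fully connected networks, Buchanan et al. (2021) obtain concentration at widths nearly linear in $L$. A sublinear bound is impossible for unnormalized inner products, because log-norms fluctuate on the scale $\sqrt{L/N}$ (Hanin and Nica, 2020).

Jakub and Nica (2023) and Matzberger and Prochno (2026) study the small output angles of fully connected networks at finite width. The latter use the fact that the lengths of nearly parallel vectors fluctuate together, and so do we. In a CNN, however, forming patches keeps creating new angles. Controlling this effect is our main task.

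Layer-by-layer Wasserstein comparison with the infinite-width network appears in Basteri and Trevisan (2024). Our use of an exponent that varies with time is borrowed from hypercontractivity arguments (Gross, 1975).

### 1.3 Notation

| Symbol | Meaning |
|---|---|
| $\lvert v\rvert$, $\lVert x\rVert$ | The Euclidean norms of a vector and of a whole image. |
| $\lVert X\rVert_p$ | The $L^p$ norm of a random variable. |
| $\angle(v,v')$ | The angle in $[0,\pi]$, taken to be $0$ if either vector vanishes. |
| $a(\theta)$ | $1-\cos\theta$. |
| $\mathrm{KL}(\cdot\Vert\cdot)$ | Relative entropy. |
| $c,C,O(\cdot),\asymp$ | Positive absolute constants, which may change between lines, and bounds up to such constants. |

## 2 Setting and Definitions

An image is a map $x:\mathbb Z_n^2\to\mathbb R^d$. Let $1\le r\le n$, and let $\mu$ be the uniform distribution on $\{0,\dots,r-1\}^2$. Define patches and patch averages by

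$$[x]_u=\big(\sqrt{\mu_t}\,x(u-t)\big)_t,\qquad Pf(u)=\sum_t\mu_tf(u-t).$$

Let $\varphi(s)=\sqrt2\max(s,0)$, applied entrywise. The network with $N$ filters per layer computes

$$x^0=x,\qquad x^k(u)=N^{-1/2}\varphi\big(G_k[x^{k-1}]_u\big),\qquad 1\le k\le L.$$

The matrices $G_k$ have $N$ rows, and all their entries are independent standard Gaussians. The output similarity is

$$\rho_L=\frac{\langle x^L,y^L\rangle}{\|x^L\|\,\|y^L\|}.$$

By homogeneity, it does not depend on the variance chosen for the weights.

For a positive semidefinite $2\times2$ matrix $B$, put $T(B)=\mathbb E\,\varphi(Z)\varphi(Z)^{\top}$, where $Z\sim\mathcal N(0,B)$. View $B$ as the Gram matrix of two vectors. Then $T$ keeps their lengths and replaces their angle $\theta$ by $\psi(\theta)$, where (Cho and Saul, 2009)

$$\cos\psi(\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi .$$

The function $\psi$ is increasing, and

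$$\psi(\theta)\le\min(\theta,\pi/2),\qquad a(\psi(\theta))\ge a(\theta)/2,\qquad a(\theta)-a(\psi(\theta))\asymp\theta^3.\tag{3}$$

The middle inequality holds because $\cos\psi$ is convex as a function of $\cos\theta$.

**Definition 1 (Infinite-width similarity).** Let $B_0(u)$ be the Gram matrix of $x(u),y(u)$, and let $B_k(u)=T(PB_{k-1}(u))$. Set

$$\bar\rho_L=\frac{\sum_uB_L(u)_{12}}{\|x\|\,\|y\|}.$$

For $L=1$, this is the mean similarity of Nachum et al. (2022).

**Definition 2 (Scale).** Let $w$ be the constant image whose pixels equal the first basis vector of $\mathbb R^d$. Each $w^k$ is constant, and we identify it with its pixel value. The scale of layer $k$ is $S_k=|w^k|$.

## 3 Main Results

All proofs are given in the appendices.

### 3.1 Concentration at Every Depth

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $L\ge1$, let $0<\epsilon,\delta<1$, and suppose that*

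$$N\ge C\,L^{1/3}\epsilon^{-2}\log(2/\delta).$$

*Then for any nonzero images $x,y$, with probability at least $1-\delta$, none of $S_L,x^L,y^L$ vanishes, and*

$$|\rho_L-\bar\rho_L|\le\epsilon,\qquad\left|\frac{\langle x^L,y^L\rangle}{S_L^2\,\|x\|\,\|y\|}-\bar\rho_L\right|\le\epsilon .$$

**Corollary 1.** *For a dataset of $m\ge2$ nonzero images, $CL^{1/3}\epsilon^{-2}\log(m/\delta)$ filters per layer suffice for these bounds to hold for all pairs simultaneously, with probability at least $1-\delta$.*

### 3.2 A Matching Lower Bound

**Theorem 2.** *There are absolute constants $c,C,L_0,\eta_0>0$ with the following property. Let $r\ge2$ and $L\ge L_0$. Let $p\ge2$ and $N$ be integers with $\eta:=pL^{1/3}/N\le\eta_0$. For all sufficiently large $n$, there are nonnegative single-channel images $x,y$ such that*

$$\mathbb P\big(x^L\ne0,\ y^L\neq0,\ \rho_L-\bar\rho_L\ge c\sqrt\eta\big)\ge e^{-Cp}.$$

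Let $N^*(L,r,\epsilon,\delta)$ be the least $N_0$ such that $|\rho_L-\bar\rho_L|\le\epsilon$ holds with probability at least $1-\delta$ for all $N\ge N_0$ and all pairs of nonzero images of any size.

**Corollary 2.** *For $r\ge2$, $L\ge L_0$, and $\epsilon,\delta$ below an absolute constant,*

$$N^*(L,r,\epsilon,\delta)\asymp L^{1/3}\epsilon^{-2}\log(1/\delta).$$

## 4 Discussion

### 4.1 Angles versus Norms

The following heuristic explains the exponent. Suppose that a pixel of $x^k$ makes angle $\theta$ with $w^k$. In the next layer, the ratio of their lengths receives noise of variance about $\theta^2/N$, and the ReLU reduces $\theta^2$ by about $\theta^3$.

Forming patches increases $\theta^2$ wherever neighboring pixels have different lengths. Squared lengths diffuse under $P$, so this increase is at most about $1/k$ on average at layer $k$. The two effects balance at $\theta\approx k^{-1/3}$. The accumulated variance is then $\sum_{k\le L}k^{-2/3}/N\approx L^{1/3}/N$.

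### 4.2 Future Work

We treat the ReLU with cyclic padding, stride one and no biases, whereas the one-layer theorem of Nachum et al. also covers other Lipschitz activations. Other activations, or pooling, may change the exponent. Our lower bound uses large images, and the optimal number of filters for fixed $n$ and $L\to\infty$ is not determined here.

## References

- S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov and R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
- F. Bassetti, V. De Palma and L. Ladelli. Large deviation principles for convolutional Bayesian neural networks. arXiv:2603.06023, 2026.
- A. Basteri and D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. Machine Learning, 2024.
- R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. Expositiones Mathematicae, 2019.
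- S. Buchanan, D. Gilboa and J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.
- Y. Cho and L. Saul. Kernel methods for deep learning. NIPS, 2009.
- A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. NIPS, 2016.
- L. Gross. Logarithmic Sobolev inequalities. American Journal of Mathematics, 1975.
- B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. Communications in Mathematical Physics, 2020.
- C. Jakub and M. Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. arXiv:2302.09712, 2023.
- W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics, 1984.
- S. Matzberger and J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.
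- I. Nachum, J. Hązła, M. Gastpar and A. Khina. A Johnson–Lindenstrauss framework for randomly initialized CNNs. ICLR, 2022. arXiv:2111.02155.
- R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
- L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. Schoenholz and J. Pennington. Dynamical isometry and a mean field theory of CNNs. ICML, 2018.

## A Proof of Theorem 1

We track a distance between the actual and the predicted Gram matrices. Its growth is paid for by the decrease of a potential that measures angles to $w^k$.

We use Bernstein's inequality (Vershynin, 2018, Section 2.8) as follows. Consider an average of $N$ independent centered variables of sub-exponential norm at most $m$. Its $L^q$ norm is at most $Cm\sqrt{q/N}$ for $2\le q\le2N$. For $u\le1$, it exceeds $um$ in absolute value with probability at most $2e^{-cu^2N}$.

### A.1 One Random Layer

Fix unit vectors $v_0,v_1,v_2$ and a standard Gaussian matrix $G$ with $N\ge2$ rows. Put

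$$V_j=N^{-1/2}\varphi(Gv_j),\qquad\theta_j=\angle(v_j,v_0),\qquad\gamma=\theta_1+\theta_2.$$

Let $\Omega=\{|V_0|^2\ge1/2\}$, so that $\mathbb P(\Omega^c)\le2e^{-cN}$. Define

$$s_j=1_\Omega\big(|V_j|/|V_0|-1\big),\qquad t=1_\Omega\big(\angle(V_1,V_2)-\psi(\angle(v_1,v_2))\big).$$

**Lemma 1.** *For $2\le q\le N$,*

$$\|s_j\|_q\le C\theta_j\sqrt{q/N},\quad|\mathbb Es_j|\le C\theta_j^2/N,\quad\|t\|_q\le C\gamma\sqrt{q/N},\quad|\mathbb Et|\le C\gamma/N.$$

*Proof.* Let $M=|V_0|^2$ and $I=|V_j|^2-M$. Then $I$ is an average of centered variables of sub-exponential norm $O(\theta_j)$. The first bound follows from $|s_j|\le2|I|$.

The derivative of $\varphi^2$ is Lipschitz. So for independent standard Gaussians $Z,Z'$,

$$\mathbb E\big[\varphi(Z\cos\theta_j+Z'\sin\theta_j)^2\mid Z\big]-\varphi(Z)^2=O\big(\theta_j^2(1+Z^2)\big).$$

The left side is centered, and hence $\|\mathbb E[I\mid Gv_0]\|_2\le C\theta_j^2/\sqrt N$. Also $|1_\Omega/M-1|\le2|M-1|$. By Cauchy–Schwarz,

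$$|\mathbb E[1_\Omega I/M]|=\big|\mathbb E\big[\mathbb E[I\mid Gv_0]\,(1_\Omega/M-1)\big]\big|\le C\theta_j^2/N.$$

The second bound follows from $2s_j=1_\Omega I/M-s_j^2$.

Let $\theta=\angle(v_1,v_2)\le\gamma$. If $\theta=0$, then $t=0$. Otherwise, consider

$$Q=\big(|V_1|^2,\ |V_2|^2,\ |V_1-V_2|^2/\theta^2,\ (|V_1|^2-|V_2|^2)/\theta\big).$$

This is an average of independent vectors with sub-exponential norm $O(1)$. Its mean is $(1,1,2a(\psi(\theta))/\theta^2,0)$, whose third entry lies in $[c,1]$ by (3). When $V_1,V_2\ne0$, the cosine rule gives $\angle(V_1,V_2)=\theta\,\Gamma(Q)$, where

$$\Gamma(Q)=\frac2\theta\arcsin\left(\frac\theta2\sqrt{\frac{Q_3-Q_4^2/(\sqrt{Q_1}+\sqrt{Q_2})^2}{\sqrt{Q_1Q_2}}}\right).$$

At $\mathbb EQ$, the radicand lies in $[c,1]$ and the argument of the arcsine is at most $1/\sqrt2$. So the first two derivatives of $\Gamma$ are $O(1)$ on a ball of absolute radius around $\mathbb EQ$. Therefore

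$$t=\theta\,\nabla\Gamma(\mathbb EQ)\cdot(Q-\mathbb EQ)+\mathrm{Rem},$$

where $|\mathrm{Rem}|\le C\theta|Q-\mathbb EQ|^2$ outside an event of probability $Ce^{-cN}$.

We always have $|t|\le\theta+C|V_1-V_0|+C|V_2-V_0|$, so $\|\mathrm{Rem}\|_{2q}\le C\gamma$. Hölder's inequality on the exceptional event gives

$$\|\mathrm{Rem}\|_q\le C\gamma(q/N+e^{-cN/q})\le C\gamma q/N.$$

Both bounds on $t$ follow. ∎

**Lemma 2.** *Let $p$ be even and $m,v\ge0$. If $\|\xi\|_q^2\le qmv$ for $2\le q\le p$, then $\|m+\xi-\mathbb E\xi\|_p\le m+Cpv$.*

*Proof.* By Jensen's inequality, we may replace $\xi-\mathbb E\xi$ by $\xi-\xi'$, where $\xi'$ is an independent copy. The odd moments of $\xi-\xi'$ vanish. Its even moments up to order $p$ are at most those of $\sigma Z$, where $Z$ is standard Gaussian and $\sigma^2=Cmv$. Finally, $\|m+\sigma Z\|_p^2\le m^2+p\sigma^2$, by comparing binomial expansions with $\binom p{2i}(2i-1)!!\le\binom{p/2}{i}p^i$. ∎

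By (3), we can fix an absolute $\kappa\in(0,1/2)$ such that $b:=a+\kappa a^2$ satisfies

$$b(\psi(\theta))\le a(\theta)-c\theta^3.\tag{4}$$

Put $A=2+1/(2\kappa)$ and $\lambda_*=1/(8A)$. For $\ell\ge0$, $0\le h\le1$ and $\omega>0$, define

$$\Phi(\ell,h,\omega)=\frac{\ell^4}{\omega}e^h-\ell\sqrt\omega\,e^{-h}+2\omega,\qquad W(\ell,\omega)=\frac{\ell^4}\omega+\ell\sqrt\omega.$$

Then

$$\ell^2\le W\le3\Phi,\qquad\partial_h\Phi\asymp W.\tag{5}$$

Here $W\le3\Phi$ follows from $z^4-2z+3>0$ with $z=\ell/\sqrt\omega$.

**Lemma 3.** *Take $v_2=v_0$, and write $\theta=\theta_1$, $s=s_1$, $\theta'=\psi(\theta)+t$. For even $p\le N/4$ and $0\le\lambda\le\lambda_*$,*

$$\|\Phi(\ell(1+s),\lambda b(\theta'),\omega)\|_p\le\Phi(\ell,\lambda a(\theta),\omega)+W(\ell,\omega)\big(Cp\theta^2/N-c\lambda\theta^3\big),\tag{6}$$

$$\|(1+s)^2e^{\lambda b(\theta')}\|_p\le\exp\big(\lambda a(\theta)+Cp\theta^2/N-c\lambda\theta^3\big).\tag{7}$$

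*Proof.* For $i\in\{1,2,4\}$, Taylor's formula gives

$$(1+s)^ie^{\pm\lambda b(\theta')}=e^{\pm\lambda b(\psi(\theta))}\big(1+is\pm\lambda b'(\psi(\theta))t+O(s^2+s^4+t^2)\big).$$

Note that $|b'(\psi(\theta))|\le C\theta$. By Lemma 1, the linear part has mean $O(\theta^2/N)$ and $L^q$ norm $O(\theta\sqrt{q/N})$. The remainder has $L^p$ norm $O(p\theta^2/N)$.

Apply Lemma 2 with $m=\Phi(\ell,\lambda b(\psi(\theta)),\omega)\ge W/3$ and $v=CW\theta^2/N$. The left side of (6) is then at most $m+CpW\theta^2/N$, and (4) and (5) give (6). For (7), use $m=1$ and (4). ∎

### A.2 Comparing Gram Matrices

For positive semidefinite $2\times2$ matrices $K,B$, let $D(K,B)$ be the minimum of $|\xi_1-\zeta_1|^2+|\xi_2-\zeta_2|^2$ over pairs $(\xi_j)$, $(\zeta_j)$ in a Hilbert space with Gram matrices $K$, $B$. This is the squared Bures–Wasserstein distance. It equals $\operatorname{tr}K+\operatorname{tr}B-2\operatorname{tr}(K^{1/2}BK^{1/2})^{1/2}$ (Bhatia et al., 2019).

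In dimension two, the square of the last trace is $\operatorname{tr}KB+2\sqrt{\det KB}$. So if $K$ has lengths $\ell_j$ and angle $\theta$, and $B$ has lengths $\bar\ell_j$ and angle $\bar\theta$, then

$$D(K,B)=\sum_j(\ell_j^2+\bar\ell_j^2)-2\big|\ell_1\bar\ell_1+\ell_2\bar\ell_2e^{\mathrm i(\theta-\bar\theta)}\big|.\tag{8}$$

The function $D$ is jointly homogeneous of degree one, and

$$D\Big(\sum K_i,\sum B_i\Big)\le\sum D(K_i,B_i),\qquad D(T(K),T(B))\le D(K,B).\tag{9}$$

The first inequality follows by taking direct sums. For the second, let $Z$ be a standard Gaussian vector. The map $\xi\mapsto\varphi(\langle Z,\xi\rangle)\in L^2$ keeps lengths and does not increase angles, so it is 1-Lipschitz.

**Lemma 4.** *Let $K$ have lengths $\ell_j$ and angle $\theta=\psi(\angle(v_1,v_2))$. Let $K'$ have lengths $\ell_j(1+s_j)$ and angle $\theta+t$. Let $B$ have lengths $\bar\ell_j\le\sqrt\omega$ and angle $\bar\theta\le\pi/2$. Put*

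$$W_j=W(\ell_j,\omega),\qquad\Theta=W_1\theta_1^3+W_2\theta_2^3,\qquad J=\bar\ell_1\bar\ell_2\bar\theta^3.$$

*For even $p\le N/4$,*

$$\|D(K',B)\|_p\le D(K,B)+\frac{Cp}N(W_1+W_2)^{1/3}(\Theta+J)^{2/3}.$$

*Proof.* By symmetry, assume $\ell_2\le\ell_1$. Put $\mathcal E=W_1\theta_1^2+W_2\theta_2^2$ and $m=\min_j\ell_j\bar\ell_j$. Then $W_2\gamma^2\le2\mathcal E$ and $W_2\gamma^3\le4\Theta$.

Let $\beta=\theta-\bar\theta$, and let $\alpha$ be the argument of $\ell_1\bar\ell_1+\ell_2\bar\ell_2e^{\mathrm i\beta}$, or zero if this number vanishes. Since $|\beta|\le\pi/2$, the angle $\alpha$ lies between $0$ and $\beta$. Define vectors in $\mathbb C^2$ by

$$\Delta=\big(\ell_1-\bar\ell_1e^{\mathrm i\alpha},\ \ell_2-\bar\ell_2e^{\mathrm i(\alpha-\beta)}\big),\qquad\zeta=\big(\ell_1s_1,\ \ell_2((1+s_2)e^{\mathrm it}-1)\big).$$

By (8), $|\Delta|^2=D(K,B)$ and $D(K',B)\le|\Delta+\zeta|^2$. The choice of $\alpha$ also gives

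$$\ell_2|\operatorname{Im}\Delta_2|=\ell_2\bar\ell_2|\sin(\alpha-\beta)|=\ell_1\bar\ell_1|\sin\alpha|\le m(\gamma+\bar\theta).$$

We have $|\zeta_2|\le\ell_2(|s_2|+|t|)$ and $\zeta_2=\ell_2(s_2+\mathrm it+O(s_2^2+t^2))$. Lemma 1 and (5) therefore yield $\|\zeta\|_q^2\le Cq\mathcal E/N$ for $2\le q\le 2p$, and

$$|\operatorname{Re}\langle\Delta,\mathbb E\zeta\rangle|\le\frac CN\Big((\ell_1+\bar\ell_1)\ell_1\theta_1^2+(\ell_2+\bar\ell_2)\ell_2\gamma^2+m\gamma(\gamma+\bar\theta)\Big)\le\frac CN(\mathcal E+m\gamma\bar\theta).$$

Expand $|\Delta+\zeta|^2$ and apply Lemma 2 to $\xi=2\operatorname{Re}\langle\Delta,\zeta\rangle$. This gives

$$\|D(K',B)\|_p\le D(K,B)+\frac{Cp}N(\mathcal E+m\gamma\bar\theta).$$

By Hölder's inequality, $\mathcal E\le(W_1+W_2)^{1/3}\Theta^{2/3}$. Finally, $m^3\le(\ell_2\sqrt\omega)(\ell_1\ell_2)(\bar\ell_1\bar\ell_2)$, so $(m\gamma\bar\theta)^3\le4\Theta(W_1+W_2)J$. ∎

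### A.3 Forming Patches

In the next lemma, $\mu$ may be any positive probability vector. Write $M_\alpha(f)=(\sum_t\mu_tf_t^{1/\alpha})^\alpha$.

**Lemma 5.** *Let $0\le\lambda\le\lambda_*$ and $\alpha=1-2A\lambda$. Let vectors $x_t$ have lengths $\ell_t$ and make angles $\theta_t$ with a unit vector $v$. Let $\tilde\ell$ be the length of $(\sqrt{\mu_t}x_t)_t$, and let $\tilde\theta$ be its angle with $(\sqrt{\mu_t}v)_t$. For $\omega_t>0$ and $\tilde\omega=M_\alpha(\omega)$,*

$$\Phi(\tilde\ell,\lambda a(\tilde\theta),\tilde\omega)-2\tilde\omega\le\sum_t\mu_t\big(\Phi(\ell_t,\lambda b(\theta_t),\omega_t)-2\omega_t\big),\tag{10}$$

$$\tilde\ell^2e^{\lambda a(\tilde\theta)}\le M_\alpha\big(\ell^2e^{\lambda b(\theta)}\big).\tag{11}$$

*Proof.* We may assume $\tilde\ell>0$. Put $\beta_t=\mu_t\ell_t^2/\tilde\ell^2$, $a_t=a(\theta_t)$ and $b_t=b(\theta_t)$. Then

$$a(\tilde\theta)=\tfrac12|\sqrt\beta-\sqrt\mu|^2+\sum_t\sqrt{\beta_t\mu_t}\,a_t.$$

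For a probability vector $\chi$, let $f=\sqrt\beta-\sqrt\chi$ and $g=\sqrt\mu-\sqrt\chi$. Then $\sqrt{\beta\mu}=\chi+\sqrt\chi(f+g)+fg$. We have $0\le a_t\le2$ and

$$\sqrt{\chi_t}(f_t+g_t)a_t\le\kappa\chi_ta_t^2+(f_t^2+g_t^2)/(2\kappa).$$

Hence $a(\tilde\theta)\le\sum\chi_tb_t+A(|f|^2+|g|^2)$. Relative entropy dominates these squared Hellinger distances, so

$$a(\tilde\theta)\le\sum_t\chi_tb_t+A\,\mathrm{KL}(\chi\|\beta)+A\,\mathrm{KL}(\chi\|\mu).\tag{12}$$

We use the Gibbs formula $\log\sum\mu_tF_t=\max_\chi\{\sum\chi_t\log F_t-\mathrm{KL}(\chi\|\mu)\}$. For $\chi$ supported where $\ell_t>0$, this formula and the definition of $\beta$ give

$$\sum\chi_t\log\omega_t\le\log\tilde\omega+\alpha\,\mathrm{KL}(\chi\|\mu),\qquad\sum\chi_t\log\ell_t^2=\log\tilde\ell^2+\mathrm{KL}(\chi\|\mu)-\mathrm{KL}(\chi\|\beta).$$

Choosing $\chi=\beta$ in the Gibbs formula, we obtain

$$\log\sum\mu_t\frac{\ell_t^4e^{\lambda b_t}}{\omega_t}\ge\log\frac{\tilde\ell^4}{\tilde\omega}+E,\qquad\log M_\alpha(\ell^2e^{\lambda b})\ge\log\tilde\ell^2+E,$$

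where $E=(1-\alpha)\mathrm{KL}(\beta\|\mu)+\lambda\sum\beta_tb_t$. By (12), $E\ge\lambda a(\tilde\theta)$. This proves (11) and handles the first term of $\Phi$.

For the second term, take the maximizing $\chi$ in the Gibbs formula:

$$\log\sum\mu_t\ell_t\sqrt{\omega_t}e^{-\lambda b_t}\le\log(\tilde\ell\sqrt{\tilde\omega})-A\lambda\,\mathrm{KL}(\chi\|\mu)-\tfrac12\mathrm{KL}(\chi\|\beta)-\lambda\sum\chi_tb_t.$$

By (12) and $A\lambda\le1/2$, the right side is at most $\log(\tilde\ell\sqrt{\tilde\omega})-\lambda a(\tilde\theta)$. This proves (10). ∎

Set $\lambda_0=0$. For $1\le k\le L$, set

$$\lambda_k=\lambda_*\Big(\frac{k-1}L\Big)^{1/3},\qquad\alpha_k=1-2A\lambda_k\in[3/4,1].$$

Given $\omega_0>0$ on $\mathbb Z_n^2$, define $\omega_k=(P\omega_{k-1}^{1/\alpha_k})^{\alpha_k}$. By Jensen's inequality, $\omega_k\ge P\omega_{k-1}$.

**Lemma 6.** *For $k\le L$, we have $\sum_u\omega_k(u)\le C\sum_u\omega_0(u)$.*

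*Proof.* The case $r=1$ is trivial. Let $r\ge2$, and let $p_k$ be the $k$-fold convolution of $\mu$ on $\mathbb Z^2$.

The characteristic function of one coordinate of $\mu$ has modulus at most $e^{-cr^2s^2}$ for $|s|\le4/r$, and at most $\pi/(r|s|)$ for $4/r\le|s|\le\pi$. For $k\ge2$, Fourier inversion gives

$$\max p_k\le C/(r^2k),$$

and for $k=1$ this is immediate.

Let $g(v)=1+|v-\bar v|^2/(r^2k)$, where $\bar v$ is the mean of $p_k$. For $3/4\le\alpha\le1$, Hölder's inequality gives

$$\sum p_k^\alpha\le\Big(\sum p_kg\Big)^\alpha\Big(\sum g^{-3}\Big)^{1-\alpha}\le C(r^2k)^{1-\alpha}.$$

Extend $\omega_0$ periodically. We claim that

$$\omega_k(u)\le\prod_{j=1}^{k-1}(\max p_j)^{\alpha_j-\alpha_{j+1}}\sum_{v\in\mathbb Z^2}p_k(u-v)^{\alpha_k}\omega_0(v).$$

For $k=1$, this is an equality because $\alpha_1=1$. For the induction step, use $p_k^{\alpha_k}\le(\max p_k)^{\alpha_k-\alpha_{k+1}}p_k^{\alpha_{k+1}}$ and the triangle inequality for $M_{\alpha_{k+1}}$.

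Now sum over $u$. Since $\sum_{j<k}(\alpha_j-\alpha_{j+1})=1-\alpha_k$, the powers of $r$ cancel, and

$$\log\frac{\sum\omega_k}{\sum\omega_0}\le C+\sum_{j=1}^{k-1}(\alpha_j-\alpha_{j+1})\log\frac kj\le C+\frac1{4L^{1/3}}\int_0^k\log\frac ks\,d(s^{1/3})\le C+\frac34.\qquad∎$$

### A.4 Completing the Proof

Assume $\|x\|=\|y\|=1$. Let $p$ be the least even integer with $p\ge\log(2/\delta)$, and put $\eta=pL^{1/3}/N$. By hypothesis, $\eta\le c\epsilon^2$ with $c$ as small as we wish. In particular, $p\le N/4$.

Take $\omega_0(u)=|x(u)|^2+|y(u)|^2+n^{-2}$. The diagonal entries of $B_k$ are at most $P^k\omega_0\le\omega_k$.

Let $E_k$ be the event that $S_i^2\ge S_{i-1}^2/2$ for all $1\le i\le k$. On $E_k$, let $K_k(u)$ be the Gram matrix of $x^k(u)/S_k$ and $y^k(u)/S_k$, and put

$$U_k=\sum_u\sum_{z\in\{x,y\}}\Phi\big(|z^k(u)|/S_k,\ \lambda_kb(\angle(z^k(u),w^k)),\ \omega_k(u)\big).$$

We will bound

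$$H_k=1_{E_k}\Big(\sum_uD(K_k(u),B_k(u))+\eta U_k\Big).$$

Initially, $H_0\le C\eta$.

Condition on the first $k-1$ layers, and suppose that $E_{k-1}$ holds. Let $v_0$ be the direction of a patch of $w^{k-1}$. At a site $u$, write

$$[x^{k-1}]_u/S_{k-1}=\ell_1v_1,\qquad[y^{k-1}]_u/S_{k-1}=\ell_2v_2,$$

with unit vectors $v_j$, taking $v_j=v_0$ if $\ell_j=0$. This is the setting of Section A.1. The event $\Omega$ is $E_k$, the same at every site.

Let $\tilde U=\sum_{u,j}\Phi(\ell_j,\lambda_ka(\theta_j),\omega_k(u))$ and $d_k=\sum\omega_k-\sum\omega_{k-1}\ge0$. By (10) and (5),

$$\tilde U\le\big(1+C(\lambda_k-\lambda_{k-1})\big)U_{k-1}+4d_k.\tag{13}$$

At each site, apply (6) to both inputs, and apply Lemma 4 with $K=T(PK_{k-1}(u))$ and $B=B_k(u)$. Sum using Minkowski's inequality, which requires no independence between sites. By (9) and $p/N=\eta L^{-1/3}$, the conditional $L^p$ norm of $H_k$ is at most

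$$\sum_uD(K_{k-1}(u),B_{k-1}(u))+\eta\tilde U+\eta\sum_u\Big[CL^{-1/3}(W_1+W_2)^{1/3}(\Theta+J)^{2/3}-c\lambda_k\Theta\Big].$$

Here the positive errors in (6) were absorbed using $\eta\le1$ and Hölder's inequality.

Put $\tau_1=1$ and $\tau_k=1/(L\lambda_k^2)$ for $k\ge2$. The bracket is at most $C\tau_k(W_1+W_2)+CJ$. This follows from Young's inequality, together with $\Theta\le\pi^3(W_1+W_2)$ when $k=1$.

Write $J_k=\sum_uJ$, which is deterministic. By (5), $\sum_u(W_1+W_2)\le3\tilde U$. Using (13) and $\tau_k\le C$, and removing the conditioning, we get

$$\|H_k\|_p\le\big(1+C\tau_k+C(\lambda_k-\lambda_{k-1})\big)\|H_{k-1}\|_p+C\eta(d_k+J_k).$$

All the increments have bounded sums:

- We have $\sum_k\tau_k\le1+CL^{-1/3}\sum_{k\le L}k^{-2/3}\le C$ and $\lambda_L\le\lambda_*$.
- By Lemma 6, $\sum_kd_k\le C$.
- By (3), layer $k$ increases $\sum_uB_k(u)_{12}$ by at least $cJ_k$. This sum stays in $[-1,1]$, so $\sum_kJ_k\le C$.

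Hence $\|H_L\|_p\le C\eta$. By Markov's inequality, $H_L\le\epsilon^2/16$ except with probability $e^{-p}\le\delta/2$. Also $\mathbb P(E_L^c)\le2Le^{-cN}\le\delta/2$.

Outside these events, (9) gives $D(\sum_uK_L(u),\sum_uB_L(u))\le\epsilon^2/16$. So there is a pair of vectors with the same Gram matrix as $x^L/S_L,\,y^L/S_L$, lying within $\epsilon/4$ of two unit vectors whose inner product is $\bar\rho_L$. Both claims follow. ∎

## B Proof of Theorem 2

Let $R$ be a large absolute constant, to be chosen at the end. Until then, $c$ and $C$ do not depend on $R$. We take $L_0$ large and $\eta_0$ small in terms of $R$.

We first work with images on $\mathbb Z^2$ that depend only on the first coordinate $j$. Put

$$\tau=\frac1{Rr\sqrt L},\qquad f(j)=\sqrt{1-e^{-\tau}}\;e^{-\tau j/2}\,1_{j\ge0},\qquad Z=\frac{\sum_j|f^L(j)|^2}{S_L^2}.$$

Note that $\sum_jf(j)^2=1$. Our aim is to show that $Z$ can fall noticeably below $1$.

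Let $m=\sum_t\mu_te^{\tau t_1}$ and $\mu'_t=\mu_te^{\tau t_1}/m$. The *tilted network* uses the same matrices $G_k$, with $\mu'$ in place of $\mu$. Let $z^k$ and $g^k$ be its outputs on the constant image $1$ and on $1_{j\ge0}$. By homogeneity and induction,

$$f^k(j)=\sqrt{1-e^{-\tau}}\,m^{k/2}e^{-\tau j/2}g^k(j).$$

Therefore, when the denominators are nonzero,

$$Z=\frac{|z^L|^2}{S_L^2}\,Y,\qquad Y=\sum_j\varpi_jX_j,\qquad X_j=\frac{|g^L(j)|^2}{|z^L|^2},\qquad\varpi_j=(1-e^{-\tau})m^Le^{-\tau j}.\tag{14}$$

Let $E'_k$ be the event that $|z^i|^2\ge|z^{i-1}|^2/2$ for all $1\le i\le k$. We treat the two factors of $Z$ separately.

**Lemma 7.** $\|1_{E'_L}(Y-1)_+\|_p\le CR^{-1}\sqrt{\eta\log R}$.

*Proof.* Let $\Sigma$ be a sum of $L$ independent copies of $t_1$ under $\mu'$, and let $\nu_j=\mathbb P(\Sigma\le j)$. Then $\sum_j\varpi_j\nu_j=m^L\,\mathbb Ee^{-\tau\Sigma}=1$.

Fix $0<\lambda\le\lambda_*$, $\alpha=1-2A\lambda$ and an even $q\le N/4$. Put

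$$I_k(j)=1_{E'_k}\frac{|g^k(j)|^2}{|z^k|^2}\,e^{\lambda b(\angle(g^k(j),z^k))}.$$

Maximize the error term in (7) over $\theta$, and then use (11) and Minkowski's inequality in $L^{q\alpha}$. This gives

$$\|I_k(j)\|_q\le e^{Cq^3/(N^3\lambda^2)}\Big(\sum_t\mu'_t\|I_{k-1}(j-t_1)\|_q^{1/\alpha}\Big)^\alpha.$$

Since $I_0(j)=1_{j\ge0}$, it follows that

$$\|1_{E'_L}X_j\|_q\le\nu_j^\alpha\,e^{CLq^3/(N^3\lambda^2)}.\tag{15}$$

In particular, indices with $\nu_j=0$ contribute nothing.

For $\sigma\in\{1,1/R\}$, choose $\lambda=\sqrt\eta/(4A\sigma^2)$ and an even $q$ between $p/(2\sigma\sqrt\eta)$ and $p/(\sigma\sqrt\eta)$. For small $\eta_0$, these choices are admissible and $q\ge p$. They satisfy

$$2A\lambda q/p\le1/(2\sigma^3),\qquad Lq^4/(pN^3\lambda^2)\le C.$$

Bernoulli's inequality gives $(s-1)_+\le(p/q)s^{q/p}$ for $s\ge0$. Taking $s=X_j/\nu_j$ and using (15), we get

$$\|1_{E'_L}(X_j-\nu_j)_+\|_p\le C\sigma\sqrt\eta\;\nu_j^{1-1/(2\sigma^3)}.\tag{16}$$

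Put $s_j=(j-\mathbb E\Sigma)/(r\sqrt L)$. These points have spacing $R\tau$. Since $\mathrm{KL}(\mu'\|\mu)\ge0$, we have $m^L\le e^{\tau\mathbb E\Sigma}$, and so $\varpi_j\le\tau e^{-s_j/R}$. By Hoeffding's inequality, $\nu_j\le e^{-2s_j^2}$ when $s_j\le0$, and $1-\nu_j\le e^{-2s_j^2}$ when $s_j\ge0$.

Multiply (16) by $\varpi_j$ and sum over $j$. Where $s_j\ge\sqrt{2\log R}$, take $\sigma=1/R$. There $\nu_j\ge1-R^{-4}$, so these indices contribute at most $C\sqrt\eta/R$. Elsewhere take $\sigma=1$. The sum of $\varpi_j\sqrt{\nu_j}$ over the remaining indices is at most $C\sqrt{\log R}/R$. ∎

**Lemma 8.** *With probability at least $e^{-Cp}$, both $z^L$ and $w^L$ are nonzero and*

$$\log(|z^L|/S_L)\le-cR^{-2/3}\sqrt\eta.$$

*Proof.* Put $h=1-\sum_t\sqrt{\mu_t\mu'_t}$. Since $r\ge2$ and $\tau r\le1$,

$$h\asymp\operatorname{Var}_\mu(e^{\tau t_1/2})\asymp\tau^2r^2=1/(R^2L).$$

Let $a_k=a(\angle(z^k,w^k))$, so that $a_0=0$. The cosine of the angle between the patches of $z^{k-1}$ and $w^{k-1}$, each in its own network, is $1-\tilde a_k$, where

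$$\tilde a_k=a_{k-1}+h(1-a_{k-1}).$$

Let $\xi_k$ be the increment of $\log(|z^k|/S_k)$. Given the past, $(a_k,\xi_k)$ has the law of

$$\big(a(\angle(V_1,V_0)),\ \log(|V_1|/|V_0|)\big),\qquad\text{where }a(\theta_1)=\tilde a_k.$$

Define both entries to be zero if $V_0$ or $V_1$ vanishes, and continue the resulting Markov chain. It agrees with the networks, and all their outputs are nonzero, except with probability $2L2^{-N}$. This is negligible compared with $e^{-Cp}$ for small $\eta_0$.

Put $a_*=h^{2/3}$. Since $\sqrt{pLa_*/N}\asymp R^{-2/3}\sqrt\eta$, it suffices to prove that

$$\mathbb P\Big(\sum_k\xi_k\le-c\sqrt{pLa_*/N}\Big)\ge e^{-Cp}.\tag{17}$$

*Random signs.* We use the following standard fact. Suppose that at least $M$ of the numbers $|u_i|$ are at least $u$, and let $1\le q\le M$ be an integer. For independent uniform signs $\varepsilon_i$,

$$\mathbb P\Big(\sum\varepsilon_iu_i\le-u\sqrt{Mq/8}\Big)\ge(3/32)^q.\tag{18}$$

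To see this, split the indices into $q$ groups, each with at least $M/(2q)$ large coefficients. Then apply the Paley–Zygmund inequality and symmetry in each group.

*One step.* Define $\Psi$ by $\Psi(a(\theta))=a(\psi(\theta))$. It is increasing, and (3) gives $\max(s/2,\,s-Cs^{3/2})\le\Psi(s)\le s$. Let $\Xi=1_\Omega(a_k-\Psi(\tilde a_k))$. With $v_2=v_0$ in Lemma 1, we have $\Xi=t\sin\psi(\theta_1)+O(t^2)$. So, conditionally on the past and for $2\le q\le N/2$,

$$|\mathbb E\Xi|\le C\tilde a_k/N,\qquad\|\Xi\|_q\le C\tilde a_k\sqrt{q/N}.\tag{19}$$

The difference $|V_1|^2-|V_0|^2$ is an average of $N$ independent symmetric variables. Their fourth moments are at most $C\tilde a_k^2$. Their second moments are at least $c\tilde a_k$, because the covariance of each with its Gaussian row is a fixed nonzero multiple of $v_1-v_0$. By Paley–Zygmund, with probability at least $c$, at least $cN$ of them exceed $c\sqrt{\tilde a_k}$ in absolute value.

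Apply (18) to this average. Then discard the events $|V_0|^2\notin[1/2,2]$ and $V_1=0$, and the large values of $\Xi$, using Markov's inequality with moment $2q$ in (19). We find that for integers $1\le q\le cN$, with conditional probability at least $e^{-Cq}$,

$$\xi_k\le-c\sqrt{\tilde a_kq/N}\qquad\text{and}\qquad a_k\ge\big(1-C\sqrt{q/N}\big)\Psi(\tilde a_k).\tag{20}$$

Finally, for a small absolute $c_0$ and small $h$, the bounds on $\Psi$ give

$$(1-h^{1/3})\,\Psi(s+h(1-s))\ge s+h/4\qquad\text{for }0\le s\le c_0a_*.\tag{21}$$

*The angle is often large.* Let $\Upsilon(s)=s/(s+a_*)$. For $s,s+u\ge0$,

$$\Upsilon(s+u)\ge\Upsilon(s)+\Upsilon'(s)u-u^2/(s+a_*)^2.$$

Together with (19) and $\mathbb P(\Omega^c)\le C/N$, this gives

$$\mathbb E[\Upsilon(a_k)\mid a_{k-1}]\ge\Upsilon(\Psi(\tilde a_k))-C/N.$$

If $a_{k-1}\le c_0a_*$, then $\Upsilon(\Psi(\tilde a_k))-\Upsilon(a_{k-1})\ge ch^{1/3}$ by (21). In every case, this difference is at least

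$$-Ca_*a_{k-1}^{3/2}/(a_{k-1}+a_*)^2\ge-Ch^{1/3}.$$

Let $L'$ be the expected number of $k\le L$ with $a_{k-1}>c_0a_*$. Summing over $k$, we obtain

$$1\ge ch^{1/3}(L-L')-Ch^{1/3}L'-CL/N.$$

Both $Lh^{1/3}$ and $Nh^{1/3}$ are as large as we wish, by the choice of $L_0$ and $\eta_0$. Hence $L'\ge cL$.

By (20) with $q=1$, the expected number of $k$ with $|\xi_k|\ge c\sqrt{a_*/N}$ is at least $2c_1L$, for an absolute $c_1>0$. With probability at least $c_1$, this number is therefore at least $c_1L$.

*The case $p\le c_1L$.* The pair $(V_0,V_1)$ is exchangeable, and each transition depends on the past only through $a_{k-1}$. So, given $(a_k,|\xi_k|)_{k\le L}$, the signs of the nonzero $\xi_k$ are independent and uniform. Now (18) with $q=p$ proves (17).

*The case $p>c_1L$.* Take $q=\lceil p/L\rceil\le Cp/L$. Then $q/N\le C\eta L^{-4/3}$, so the relative error $C\sqrt{q/N}$ in (20) is at most $h^{1/3}$. With probability at least $e^{-CqL}\ge e^{-C'p}$, (20) holds at every layer. On that event, (21) and monotonicity give $a_k\ge\min(kh/4,c_0a_*)$. Thus $\tilde a_k\ge c_0a_*$ for at least half of the layers, and summing (20) proves (17). ∎

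*Proof of Theorem 2.* Let $e^{-C_1p}$ be the probability bound in Lemma 8. By Lemma 7 and Markov's inequality,

$$Y\le1+Ce^{C_1+1}R^{-1}\sqrt{\eta\log R}$$

except with probability $e^{-(C_1+1)p}+2Le^{-cN}\le e^{-C_1p}/2$. Since $R^{-1}\sqrt{\log R}=o(R^{-2/3})$, we can fix $R$ so large that (14) gives

$$\mathbb P\big(S_L>0,\ Z\le1-c\sqrt\eta\big)\ge e^{-C_1p}/2.\tag{22}$$

It remains to return to $\mathbb Z_n^2$. Represent $u_1$ in $(-n/2,n/2]$, and take

$$y(u)=n^{-1},\qquad x(u)=n^{-1}+n^{-1/2}f(u_1).$$

Fix the weights and let $n\to\infty$. The network is homogeneous and Lipschitz, and has a finite receptive field. Therefore

$$y^L(u)=n^{-1}w^L,\qquad x^L(u)=n^{-1}w^L+n^{-1/2}f_n(u_1),$$

where $f_n(j)\to f^L(j)$ and $e^{\tau|j|/2}|f_n(j)|$ is bounded uniformly in $n$ and $j$. By dominated convergence, $\rho_L\to(1+Z)^{-1/2}$ whenever $S_L>0$.

For the prediction, $T$ does not decrease off-diagonal entries, and each $B_L(u)$ is positive semidefinite. Hence

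$$1\le\langle x,y\rangle\le\sum_uB_L(u)_{12}\le n^{-1}\sum_u\sqrt{P^L(x^2)(u)}\le1+o(1).$$

The last step uses $\sqrt{P^L(x^2)}\le n^{-1}+n^{-1/2}\sqrt{P^L(f^2)}$. Since $\|y\|=1$ and $\|x\|^2\to2$, we get $\bar\rho_L\to2^{-1/2}$.

On the event in (22), the limit of $\rho_L-\bar\rho_L$ is therefore at least $c\sqrt\eta$. Fatou's lemma gives the theorem for all large $n$, after adjusting the constants. ∎

## C Proofs of Corollaries 1 and 2

Corollary 1 follows from Theorem 1 with $\delta/m^2$ in place of $\delta$, and a union bound.

The upper bound in Corollary 2 is Theorem 1. For the lower bound, let $c,C$ be the constants of Theorem 2, and take

$$p=\Big\lfloor\frac{\log(1/\delta)}{2C}\Big\rfloor,\qquad N=\Big\lfloor\frac{c^2pL^{1/3}}{2\epsilon^2}\Big\rfloor.$$

For small $\epsilon$ and $\delta$, we have $p\ge2$, $\eta\le\eta_0$, $c\sqrt\eta>\epsilon$ and $e^{-Cp}>\delta$. Theorem 2 then gives $N^*>N$. ∎
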